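# Provable Entropy Stabilization for Sampled, Off-Policy RLVR via Proportional-Integral Control of the Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) benefits from holding the policy's entropy at a chosen level. The main theorems of EntroPIC (Yang et al., 2025) state that proportional-integral (PI) control of the weights of positive and negative samples drives the entropy error to zero. They treat expected updates at one state, are derived to first order, and do not address reward. We show that they fail for the exact dynamics. We then prove a stronger guarantee for a repaired update, in which the same PI signal scales the reward against a log-probability term.

For tabular autoregressive policies trained on finite sampled batches, on-policy or off-policy with clipping, the entropy converges to its target **almost surely and exponentially fast from every initial policy**. The learning rate is constant, and the gains are small constants that do not depend on the initial policy. The limit has the **largest reward attainable at the target entropy**, up to an arbitrarily small tolerance when a low target requires breaking ties. Integral action is necessary even on-policy. We also cover noisy entropy estimates, moving targets and shared linear parameters.

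## 1 Introduction

RLVR trains a language model by sampling responses, checking them with a verifier, and reinforcing the successful ones (Shao et al., 2024). Over a long run the policy tends to become nearly deterministic, and progress slows as its entropy falls (Cui et al., 2025).

Feedback is a natural remedy. EntroPIC (Yang et al., 2025) computes a PI signal $\alpha$ from the entropy error, and weights positive and negative samples by $1+\alpha$ and $1-\alpha$. Its Theorem 4.2 states that the error vanishes under on-policy P or PI control. Its Theorem 4.3 states that off-policy it vanishes under PI control but not under P control. The proofs replace training by a linear recursion with constant coefficients.

A guarantee for the actual process faces three difficulties. The effect of the controller on entropy can change sign. Sampling noise persists under a constant learning rate unless the update is designed to remove it. Finally, a nearly collapsed policy rarely samples the responses it needs in order to recover, so there is no uniform contraction rate.

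We first show that the sign problem makes the EntroPIC statements false in their own model, so the update has to change. We then keep the PI law, change where its signal enters, and overcome all three difficulties. Table 1 summarizes the result.

| | Stated by Yang et al. (2025) | Proved here for the repaired update |
|---|---|---|
| Policy | one softmax state | any finite prompt set and response length |
| Dynamics | expected, linearized | sampled, exact |
| Off-policy data | constant bias term | arbitrary data and masks between periodic fresh batches |
| Entropy | $e_k\to0$ | exponential, almost surely and in mean square |
| Reward | not addressed | optimal at the target (Theorem 4.2, Corollary 4.3) |
| P control | sufficient on-policy | insufficient on-policy and off-policy |
| Entropy measurement | exact | exact, or noisy at a polynomial rate |

*Table 1: Comparison of guarantees.*

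## 2 Related Work

**Entropy Control in RLVR.** Adapting an entropy coefficient toward a target goes back at least to soft actor-critic (Haarnoja et al., 2018), and He et al. (2025) use it for language models. REPO (Petrenko et al., 2026) subtracts a centered log-probability from the advantage and adapts its coefficient. It is the practical method closest to our update. Entrocraft (Li et al., 2026) follows entropy schedules by rejection sampling. The analyses of REPO and Entrocraft describe the entropy change in one update. Decugis et al. (2026) observe that unequal weights on successes and failures only rescale a prompt's expected gradient, which is the starting point of Section 4.1.

**Convergence at a Fixed Temperature.** Mei et al. (2020) prove linear convergence of entropy-regularized softmax policy gradient with exact gradients. In general discounted MDPs, Labbi et al. (2026) obtain $\tilde O(\log(1/\epsilon))$ sample complexity with an exact critic and $\tilde O(1/\epsilon)$ with a learned one. Bai et al. (2026) prove convergence of a population flow under changing behavior policies, arguing backward along the response.

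The ingredients of our update are known. The residual $\lambda r-\log\pi$ is constant at the optimum, which removes the sampling noise there. This idea underlies path consistency learning (Nachum et al., 2017), VarGrad (Richter et al., 2020) and trajectory balance (Malkin et al., 2022); see also Cao et al. (2026). Tran et al. (2025) estimate values from responses that share a prefix. To our knowledge, no earlier result proves global exponential convergence of sampled, critic-free training with the entropy feedback loop closed.

**Low-Gain Integral Control.** Simpson-Porco (2021) shows that a projected integrator with small gain regulates a deterministic, exponentially stable plant whose steady-state map is strongly monotone. Lemma A.3 follows that strategy. Our plant is random, can expand on individual steps, and is arbitrarily slow near deterministic policies. We handle this by combining a local supermartingale with a reachability argument, a classical pattern in stochastic stability (Kushner, 1967). Lemma A.1 is related to the boundedness of successive projections (Meshulam, 1996). The basic inequality in Lemma A.2 is of Kaczmarz type (Strohmer and Vershynin, 2009).

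## 3 Preliminary

**Policies and Rewards.** Prompts $x$ follow a distribution $D$ with full support on a finite set. A response $y$ has $L$ tokens from a vocabulary of size $V\ge2$, and receives a deterministic reward $r(x,y)\in[0,1]$. A state $s=(x,y_{<t})$ has depth $t(s)=t$, and $\mathcal S$ is the set of states.

The policy is $\pi_\theta(\cdot|s)=\operatorname{softmax}(\theta_s)$. We take each $\theta_s\in\mathbb R^V$ to have coordinate sum zero, and call the resulting parameter space $\Theta$. With $\ell_\theta(x,y)=\log\pi_\theta(y|x)$, the reward and the per-token entropy are
$$
J(\theta)=\mathbb E_{x\sim D,\,y\sim\pi_\theta}[r(x,y)],\qquad 
\mathcal H(\theta)=-\frac1L\,\mathbb E_{x\sim D,\,y\sim\pi_\theta}[\ell_\theta(x,y)].
$$
The proofs of Yang et al. (2025) correspond to one prompt, $L=1$ and binary $r$.

**The Best Policy at a Given Entropy.** For $\lambda\ge0$, let $\pi^\lambda(y|x)\propto e^{\lambda r(x,y)}$. Denote its logits by $\theta^\lambda$ and its entropy by $h(\lambda)$. Then
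$$
h'(\lambda)=-\frac\lambda L\,\mathbb E_x\operatorname{Var}_{\pi^\lambda}(r),\qquad h(0)=\log V,\qquad 
h(\infty)=\mathcal H_c:=\frac1L\,\mathbb E_x\log\big|\arg\max_y r(x,y)\big|.
$$
Each target $\mathcal H_{\rm tar}\in(\mathcal H_c,\log V)$ therefore equals $h(\lambda^*)$ for a unique $\lambda^*>0$. Put $\pi^*=\pi^{\lambda^*}$ and $\theta^*=\theta^{\lambda^*}$. The Gibbs identity
$$
\lambda^*J(\pi)+L\mathcal H(\pi)=\lambda^*J(\pi^*)+L\mathcal H_{\rm tar}-\mathbb E_x\operatorname{KL}(\pi\|\pi^*)\tag{1}
$$
shows that $\pi^*$ is the unique maximizer of $J$ among all policies with entropy at least $\mathcal H_{\rm tar}$.

**PI Control with Saturation.** Let $e_k=\mathcal H(\theta_k)-\mathcal H_{\rm tar}$, and let $\hat e_k=e_k+\xi_k$ be its measurement. Except in Theorem 4.5, we take $\xi_k=0$, as Yang et al. do. Fix any $\Lambda\ge\lambda^*$ and $v_0\in[0,\Lambda]$. The controller is
$$
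\lambda_k=\operatorname{clip}_{[0,\Lambda]}(v_k+K_P\hat e_k),\qquad 
v_{k+1}=\operatorname{clip}_{[0,\Lambda]}(v_k+K_I\hat e_k).\tag{2}
$$
If $v_0=1$ and the clips are inactive, then $\lambda_k=1+\alpha_k$, where $\alpha_k=K_Pe_k+K_I\sum_{j<k}e_j$ is the EntroPIC signal. Our rates involve
$$
c_h=\inf_{v\in[0,\Lambda]\setminus\{\lambda^*\}}\frac{|h(v)-\mathcal H_{\rm tar}|}{|v-\lambda^*|}.
$$
This is positive because $h$ is strictly decreasing and $h'(\lambda^*)<0$.

## 4 Stabilize Entropy via PI Control of the Reward Scale

### 4.1 The Effect of Reweighting Positive and Negative Samples

Consider one state with binary rewards and success probability $p$. The advantage is $(r-p)/\sigma$, where $\sigma=1$ or $\sigma=\sqrt{p(1-p)}$. We have $\mathbb E[r\nabla\log\pi]=\nabla p$ and $\mathbb E[(1-r)\nabla\log\pi]=-\nabla p$. Hence the expected EntroPIC step is exactly
$$
\Delta\theta=\frac\eta\sigma\big[(1+\alpha)(1-p)+(1-\alpha)p\big]\nabla p=\frac\eta\sigma\big[1+\alpha(1-2p)\big]\nabla p.\tag{3}
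$$
The importance-weighted loss in Theorem 4.3 of Yang et al. has the same gradient, for any behavior policy of full support. When $p>1/2$, a negative $\alpha$ accelerates the collapse that it is meant to prevent.

**Proposition 4.1.** *Consider one softmax state with a unique correct action. Fix $\mathcal H_{\rm tar}\in(0,\log V)$, $\eta>0$ and $K_P,K_I\ge0$.*

1. *There is $\bar p<1$, depending only on $V$ and $\mathcal H_{\rm tar}$, such that (3) gives $e_k\to-\mathcal H_{\rm tar}$ whenever $p_0>\bar p$.*
2. *Let $V=2$, and reweight only actions of probability greater than $\tau\in(1/2,1)$. If $\mathcal H_{\rm tar}$ exceeds the entropy of $(\tau,1-\tau)$, then $e_k\not\to0$ from every initial policy.*

The proof is in Appendix A.1. Thus the convergence claims in Theorems 4.2 and 4.3 and Corollary 4.4 of Yang et al. do not hold as stated. This does not dispute their experiments.

### 4.2 Scaling the Reward to Control Entropy

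Equation (3) suggests two changes. The signal should scale the reward without the factor $1-2p$. The update also needs a restoring term, so that this scale determines where training ends.

At step $k$ the learner has a batch $(x^i,y^i)_{i=1}^n$, with $n\ge2$, and token weights $\rho_{i,t}\in[0,1]$. The weights encode importance ratios and clipping masks. Any other upper bound on them can be absorbed into $\eta$. Write $s_{i,t}=(x^i,y^i_{<t})$ and
$$
u_i=\lambda_k\,r(x^i,y^i)-\log\pi_{\theta_k}(y^i|x^i).
$$
Let $b(s)$ be the mean of $u_i$ over the responses passing through $s$, weighted by $\rho_{i,t(s)}$. Set $b(s)=0$ if their total weight is zero. The update is
$$
\theta_{k+1}=\theta_k+\frac\eta n\sum_{i=1}^n\sum_{t=1}^L\rho_{i,t}\,\big(u_i-b(s_{i,t})\big)\,\nabla\log\pi_{\theta_k}(y^i_t|s_{i,t}).\tag{4}
$$
For $L=1$ and unit weights, the coefficient of a sample is $\lambda_k$ times its group-centered reward, minus its group-centered log-probability.

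Some condition on the data is needed, since masks could otherwise stop all learning. Let $\mathcal F_k$ be the history before step $k$, and let $\underline\pi_k=\min_{x,y}\pi_{\theta_k}(y|x)$. We say that a batch *exposes* a triple $(x,y,y')$, with $y\ne y'$, if it contains $(x,y)$ and $(x,y')$ with all their token weights at least $\kappa$.

**Assumption 1.** *There are an integer $m\ge1$, a constant $\kappa\in(0,1]$ and a nondecreasing function $\psi:(0,1]\to(0,1]$ such that, for every $k$ divisible by $m$ and every triple,*
$$
\mathbb P\big(\text{batch }k\text{ exposes }(x,y,y')\mid\mathcal F_k\big)\ge\psi(\underline\pi_k).
$$

Nothing is required at the other steps, where batches and weights may even be adversarial. The assumption covers the following schemes, with groups of at least two responses.

- **On-policy training:** take $m=\kappa=1$ and $\psi(p)=p^2\min_xD(x)$.
- **PPO-style training** with $m$ updates per rollout and bounded or masked ratios: the first update of each rollout is on-policy, and the others may reuse data.
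- **Training that is always off-policy:** it suffices that the behavior policy satisfies $\mu_k\ge c\,\pi_{\theta_k}$ for a constant $c>0$, and that the weights are truncated to $[\kappa,1]$.

**Theorem 4.2 (Main theorem).** *Let $\mathcal H_{\rm tar}\in(\mathcal H_c,\log V)$ and $0<\eta\le1$, and suppose Assumption 1 holds. There is $K_0>0$, independent of $\theta_0$ and $v_0$, with the following property. For all $0\le K_P\le K_0$, all $0<K_I\le K_0$ and every $(\theta_0,v_0)$, the iterates of (2) and (4) satisfy*
$$
|e_k|+\|\theta_k-\theta^*\|+|J(\theta_k)-J(\pi^*)|=O\!\left(\exp\Big(-\frac{c_hK_I}{4m}\,k\Big)\right)\quad\text{almost surely},
$$
*with a random implied constant. Moreover, $\mathbb E[e_k^2]\le Cq^k$ for some $C<\infty$ and $q<1$, which may depend on $\theta_0$ and the gains.*

The proof is in Appendix A.2. The same gains and the same asymptotic rate apply however collapsed the initial policy is. No critic, forced exploration, growing batch or projection of the logits is used.

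With many correct answers the target may lie below $\mathcal H_c$, and ties must then be broken. Fix $\zeta\in(0,1)$ and a score $g(x,y)\in[0,1]$ such that $\tilde r=(r+\zeta g)/(1+\zeta)$ has a unique maximizer for each prompt. For binary rewards, any $g$ that is injective in $y$ works.

**Corollary 4.3 (Every target).** *For every $\mathcal H_{\rm tar}\in(0,\log V)$, Theorem 4.2 applies to the reward $\tilde r$. The limit policy $\tilde\pi$ has entropy exactly $\mathcal H_{\rm tar}$, and its original reward satisfies*
$$
J(\tilde\pi)\ge\max\{J(\pi):\mathcal H(\pi)\ge\mathcal H_{\rm tar}\}-\zeta.
$$

The proof is in Appendix A.3. The next result shows that the need for an integrator does not depend on whether the data are on-policy.

**Theorem 4.4 (Integral action is necessary).** *In the setting of Theorem 4.2, let $K_I=0$ and let $K_P\ge0$ be arbitrary. If $v_0\ne\lambda^*$, then $\mathbb P(e_k\to0)=0$.*

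The proof is in Appendix A.4.

In practice the entropy is estimated from a batch, the target may move, and $K_0$ is unknown. Decaying gains handle all three. For a schedule $\mathcal H^k_{\rm tar}=h(\lambda_k^*)$, put $e_k=\mathcal H(\theta_k)-\mathcal H_{\rm tar}^k$.

**Theorem 4.5 (Noisy measurements and arbitrary gains).** *Let $0<\eta\le1$ and $\gamma\in(1/2,1)$, and suppose Assumption 1 holds. Take any $K_P\ge0$ and $K_I>0$. Use the gains $K_P(k+1)^{-\gamma}$ and $K_I(k+1)^{-\gamma}$ when $m$ divides $k$, and zero gains otherwise. Assume that:*

- *the targets lie in $[h(\Lambda),\bar{\mathcal H}]$ for some $\bar{\mathcal H}<\log V$, and $|\mathcal H^{k+1}_{\rm tar}-\mathcal H^k_{\rm tar}|=O(k^{-3\gamma/2})$;*
- *when $m$ divides $k$, $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\mathbb E[\xi_k^2|\mathcal F_k]$ is bounded by a constant.*

*Then, from every initial policy, $e_k\to0$ and $\theta_k-\theta^{\lambda_k^*}\to0$ almost surely, and $\mathbb E[e_k^2]=O(k^{-\gamma})$.*

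The proof is in Appendix A.5. The estimate $-\frac1{nL}\sum_i\ell_{\theta_k}(x^i,y^i)$ from an on-policy batch qualifies, even if the same batch is used in (4). For $\gamma\le2/3$ the schedule need not converge.

### 4.3 Simplify the Update by Using the Group Baseline

Update (4) trains only the states at which sampled responses branch. Standard implementations use one baseline per prompt, train every token, and share parameters across states. The guarantee extends to that setting if we add a norm cap, which may be arbitrarily large.

Give $\Theta$ an arbitrary inner product, and take gradients and norms with respect to it. This models shared linear parameters. Indeed, if $\theta=Aw$ for a linear map $A$ onto $\Theta$, then gradient steps in $w$ are gradient steps for the inner product $\theta^\top(AA^\top)^{-1}\theta'$.

Use one weight $\rho_i\in[0,1]$ per response, and let $b(x)$ be the weighted mean of $u_i$ over the responses to $x$. With $\Pi_M$ the projection onto $\{\|\theta\|\le M\}$, set
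$$
\theta_{k+1}=\Pi_M\Big(\theta_k+\frac\eta n\sum_{i=1}^n\rho_i\,\big(u_i-b(x^i)\big)\,\nabla\ell_{\theta_k}(x^i,y^i)\Big).\tag{5}
$$

**Assumption 2.** *For some $m,\kappa,\psi$ as in Assumption 1, the following events have conditional probability at least $\psi(\underline\pi_k)$.*

- *When $m$ divides $k$, for each triple: the batch exposes $(x,y,y')$ and contains only copies of $(x,y)$ and $(x,y')$.*
- *At all other steps: all samples in the batch coincide.*

Independently sampled groups satisfy this with $\psi(p)=(c\,p\min_xD(x))^n$, provided $\mu_k\ge c\,\pi_{\theta_k}$ and $\rho_i\ge\kappa$ when $m$ divides $k$. The behavior policy and the weights at the other steps are arbitrary.

**Theorem 4.6.** *Let $\mathcal H_{\rm tar}\in(\mathcal H_c,\log V)$, and suppose Assumption 2 holds. There are $M_0,\eta_0>0$, and for each $\eta\in(0,\eta_0]$ a threshold $K_0>0$, such that the conclusions of Theorem 4.2 hold for (2) and (5), for every finite $M\ge M_0$ and every $\|\theta_0\|\le M$. Neither $\eta_0$ nor $K_0$ depends on $M$ or $\theta_0$.*

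The proof is in Appendix A.6. Corollary 4.3 carries over with the same proof.

## 5 Conclusion

Weighting positive and negative samples in opposite directions does not in general bring entropy to a target. When the same PI signal scales the reward against a centered log-probability, sampled training converges globally and exponentially to the best policy at the target entropy. This holds on-policy and off-policy, and the integral term is needed in both cases.

**Limitations:** The positive results concern the repaired updates, and we report no experiments. They assume deterministic rewards and logits that are tabular or fully expressive and linear, so they do not cover deep networks. The threshold $K_0$ given by the proofs is very small for long responses, and the transient can be long. The proportional term is allowed, but we do not show that it helps. For targets at or below $\mathcal H_c$, reward is optimal only up to $\zeta$. We do not know whether the cap in Theorem 4.6 can be removed.

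## A Proof

### A.1 Proof of Proposition 4.1

**Part 1.** Choose $\bar p\in[1/2,1)$ such that every policy with $p>\bar p$ has entropy below $\mathcal H_{\rm tar}$. Suppose $p_j>\bar p$ for all $j\le k$. Then $\alpha_k\le0$, so $1+\alpha_k(1-2p_k)\ge1$.

The coordinate of $\nabla p$ at the correct action is $p(1-p)$, and all other coordinates are negative. Since $\sigma\le1$, step (3) raises $\log\frac p{1-p}$ by at least $\eta p_k(1-p_k)$. By induction this holds for all $k$. So $p_k$ increases and cannot have a limit below $1$. Hence $\mathcal H(\theta_k)\to0$.

**Part 2.** If $e_k\to0$, then eventually $1-\tau<p_k<\tau$, and no action is reweighted. Every later step raises the log-odds by at least $\eta\tau(1-\tau)$. This contradicts $p_k<\tau$. ∎

### A.2 Proof of Theorem 4.2

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they do not depend on $k$, $\theta_0$, $v_0$ or the gains. A *window* consists of the steps $k,\dots,k+m-1$, where $m$ divides $k$. We write $\mathbf 1_a$ for a coordinate vector and $\operatorname{osc}f=\max f-\min f$. For $\delta\in\mathbb R^V$ with sum zero,
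$$
\tfrac12(\operatorname{osc}\delta)^2\le\|\delta\|_2^2\le\tfrac V4(\operatorname{osc}\delta)^2.
$$

**Basic Facts.**

**(F1)** We have $|\log\pi_\theta(a|s)-\log\pi_{\theta'}(a|s)|\le\operatorname{osc}(\theta_s-\theta_s')$. The gradient and Hessian of $\ell_\theta(x,y)$ are bounded uniformly on $\Theta$. Both statements follow from the softmax formula.

**(F2)** $J$ and $\mathcal H$ are Lipschitz on $\Theta$. Indeed, $\nabla J=\mathbb E[r\nabla\ell]$, $\nabla\mathcal H=-\frac1L\mathbb E[\ell\nabla\ell]$ and $\mathbb E|\ell|\le L\log V$.

**(F3)** The difference $\theta_s(a)-\theta_s(a')$ equals $\log\sum e^{\ell_\theta}$ over the responses through $(s,a)$, minus the same expression for $(s,a')$. Therefore
$$
\max_s\operatorname{osc}(\theta_s-\theta'_s)\le\max_x\operatorname{osc}_y\big(\ell_\theta(x,y)-\ell_{\theta'}(x,y)\big).
$$
In particular, $\lambda\mapsto\theta^\lambda$ is Lipschitz. Letting $\theta'\to\theta$ along a direction $\delta\in\Theta$ also gives
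$$
\max_s\operatorname{osc}\delta_s\le\max_x\operatorname{osc}_y\langle\delta,\nabla\ell_\theta(x,y)\rangle.\tag{6}
$$

**Boundedness of the Logits.**

**Lemma A.1.** *Let $0<\eta\le1$. Define $B_L=\max\{\Lambda,\max_s\operatorname{osc}\theta_{0,s}\}$ and $B_{t-1}=VB_t+\log V$. For arbitrary batches, weights and $\lambda_k\in[0,\Lambda]$, update (4) satisfies, for all $k$,*
$$
\operatorname{osc}\theta_{k,s}\le(V-1)B_{t(s)},\qquad\underline\pi_k\ge e^{-B_0}.
$$

*Proof.* Write $\vartheta(A)=\sum_{a\in A}\vartheta(a)$ and $f_B(j)=\frac B2j(V-j)$. Consider the convex set
$$
P(B)=\Big\{\vartheta\in\mathbb R^V:\ \sum_a\vartheta(a)=0,\ \ \vartheta(A)\le f_B(|A|)\text{ for every set }A\text{ of tokens}\Big\}.
$$
It has three properties.

1. It contains every sum-zero $\vartheta$ with $\operatorname{osc}\vartheta\le B$. This follows from $\vartheta(A)=\frac1V\sum_{a\in A,\,a'\notin A}(\vartheta(a)-\vartheta(a'))$ and $V\ge2$.
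2. Its members have oscillation at most $(V-1)B$. To see this, take $|A|=1$ and $|A|=V-1$.
3. It is invariant under a *reset*, by which we mean a change of two coordinates $a,a'$ that keeps their sum and leaves their difference in $[-B,B]$.

For the third property, only sets containing exactly one of the two coordinates matter. Say $a\in A$ and $a'\notin A$, and put $j=|A|$. The new sum over $A$ is at most
$$
\tfrac12\vartheta(A\setminus\{a\})+\tfrac12\vartheta(A\cup\{a'\})+\tfrac B2\le\tfrac12f_B(j-1)+\tfrac12f_B(j+1)+\tfrac B2=f_B(j).
$$

We prove $\theta_{k,s}\in P(B_{t(s)})$ for all $s$ by induction on $k$. Property 1 gives the case $k=0$. If the claim holds at $k$, then at depth $t$,
$$
-\log\pi_{\theta_k}(a|s)\le(V-1)B_t+\log V=B_{t-1}-B_t.\tag{7}
$$

Fix $s$ of depth $t$. For the samples through $s$, write $a_i=y^i_t$, $\rho_i=\rho_{i,t}$ and $R=\sum_i\rho_i$. If $R=0$, then $\theta_s$ does not move, so assume $R>0$. Put
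$$
Q_i=\lambda_kr(x^i,y^i)-\sum_{t'>t}\log\pi_{\theta_k}(y^i_{t'}|s_{i,t'}).
$$
By (7), $0\le Q_i\le\Lambda+B_t-B_L\le B_t$. These samples share a prefix, so
$$
u_i-u_j=Q_i-Q_j-\big(\theta_{k,s}(a_i)-\theta_{k,s}(a_j)\big).
$$
The score at $s$ is $\mathbf 1_{a_i}-\pi_{\theta_k}(\cdot|s)$, and $\sum_i\rho_i(u_i-b(s))=0$. The increment of $\theta_s$ is therefore
$$
\Delta_s=\frac\eta n\sum_i\rho_i(u_i-b(s))\mathbf 1_{a_i}
=\sum_{i<j}\frac{2\eta\rho_i\rho_j}{nR}\cdot\frac{u_i-u_j}2(\mathbf 1_{a_i}-\mathbf 1_{a_j}).\tag{8}
$$
Adding $\frac12(u_i-u_j)(\mathbf 1_{a_i}-\mathbf 1_{a_j})$ does nothing if $a_i=a_j$. Otherwise it is a reset to the difference $Q_i-Q_j\in[-B_t,B_t]$. The coefficients $2\eta\rho_i\rho_j/(nR)$ sum to at most $\eta R/n\le1$. Thus $\theta_{k+1,s}$ is a convex combination of $\theta_{k,s}$ and its resets, which completes the induction. Summing (7) over $t$ gives the bound on $\underline\pi_k$. ∎

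**One Policy Step.** For $\omega\ge2$, define
$$
X(\theta,v)=\sum_s\omega^{t(s)}\|\theta_s-\theta^v_s\|_2^2,\qquad\chi=\frac{2\eta\kappa}{nV|\mathcal S|}\le\frac12.
$$
Errors at deep states perturb the updates at shallow states. A large $\omega$ makes this effect small, while $\chi$ does not depend on $\omega$.

**Lemma A.2.** *For each $\theta_k$ and $v\in[0,\Lambda]$ there is a triple, determined by $(\theta_k,v)$, with the following property. Let $I$ indicate that the batch exposes it. Then, for every batch,*
$$
X(\theta_{k+1},v)\le\Big(1+\frac{8L}\omega-\chi I\Big)X(\theta_k,v)+2L\omega^L(\lambda_k-v)^2.
$$

*Proof.* Put $\delta=\theta_k-\theta^v$ and $X=X(\theta_k,v)$. Fix $s$ of depth $t$. On vectors indexed by the samples through $s$, define
$$
(f,f')_s=\frac1n\sum_i\rho_i(f_i-\bar f)(f'_i-\bar f'),\qquad|f|_s^2=(f,f)_s,
$$
where bars denote weighted means. The form is zero if the total weight is zero.

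Since $vr-\ell_{\theta^v}$ depends only on the prompt, we have $u_i=\text{const}-f_i+d_i$, where $f_i=\delta_s(a_i)$ and
$$
d_i=(\lambda_k-v)r(x^i,y^i)-\sum_{t'>t}\log\frac{\pi_{\theta_k}(y^i_{t'}|s_{i,t'})}{\pi^v(y^i_{t'}|s_{i,t'})}.
$$
By (8), $\langle\delta_s,\Delta_s\rangle=\eta(f,d-f)_s$. By Cauchy–Schwarz, $\|\Delta_s\|_2^2\le\eta^2|d-f|_s^2\le\eta|d-f|_s^2$. Hence
$$
\|\delta_s+\Delta_s\|_2^2\le\|\delta_s\|_2^2-\eta|f|_s^2+\eta|d|_s^2.\tag{9}
$$

For the last term, (F1) and Cauchy–Schwarz give
$$
d_i^2\le2(\lambda_k-v)^2+4\Big(\sum_{t'>t}\omega^{-t'}\Big)X\le2(\lambda_k-v)^2+8\omega^{-t-1}X.
$$
Each sample passes through one state of each depth. Therefore
$$
\sum_s\omega^{t(s)}|d|_s^2\le2L\omega^L(\lambda_k-v)^2+8LX/\omega.
$$

For the negative term, choose $s$ with $\omega^{t(s)}\|\delta_s\|_2^2\ge X/|\mathcal S|$. Choose distinct responses through $s$ whose next tokens maximize and minimize $\delta_s$, breaking ties by a fixed order. If this triple is exposed, then
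$$
|f|_s^2\ge\frac\kappa{2n}(\operatorname{osc}\delta_s)^2\ge\frac{2\kappa}{nV}\|\delta_s\|_2^2,
$$
so $\eta\,\omega^{t(s)}|f|_s^2\ge\chi X$. Multiply (9) by $\omega^{t(s)}$ and sum over $s$. ∎

**PI Control over One Window.** The next lemma is deterministic. We state it for a general function $X\ge0$, so that it can be reused in Appendix A.6.

**Lemma A.3.** *Let $0<\varepsilon\le\chi\le1/2$ and $I\in\{0,1\}$. Suppose that, for all $\theta\in\Theta$ and $v,v'\in[0,\Lambda]$,*
$$
|\mathcal H(\theta)-h(v)|\le C_0\sqrt{X(\theta,v)},\qquad\big|\sqrt{X(\theta,v)}-\sqrt{X(\theta,v')}\big|\le C_0|v-v'|.\tag{10}
$$
*Suppose that each step $j$ of the window starting at $k$ satisfies*
$$
X(\theta_{j+1},v_k)\le\Big(1+\frac\varepsilon{8m}-\chi I\,\mathbb 1\{j=k\}\Big)X(\theta_j,v_k)+C_0(\lambda_j-v_k)^2.\tag{11}
$$
*Let the gains be $K_P,K_I$ at step $k$, and nonnegative and no larger afterwards, with $K=\max(K_P,K_I)\le1$. Put*
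$$
X_j=X(\theta_j,v_j),\qquad z_j=v_j-\lambda^*,\qquad Y=X_k+z_k^2+\sum_{j=k}^{k+m-1}\xi_j^2.
$$
*There is $C_1$, depending only on $C_0,\varepsilon,m,c_h$ and the Lipschitz constant of $h$, such that:*

*(a) $X(\theta_j,v_k)\le2X_k+C_1K^2Y$ for $k\le j\le k+m$. This bound uses (11) only at steps before $j$.*

*(b) $X_{k+m}\le(1+\varepsilon/2-\chi I)X_k+C_1K^2Y$.*

*(c) $z_{k+m}^2\le(1-c_hK_I)z_k^2+C_1K_IX_k+C_1K_IKY+2\sum_jK_{I,j}z_j\xi_j$, where $K_{I,j}$ is the integral gain at step $j$.*

*(d) Suppose also that all $\xi_j=0$. Put $\beta=\varepsilon/(8C_1)$ and $W_j=K_IX_j+\beta z_j^2$. If $(C_1+1)K\le\min\{\varepsilon/8,\beta c_h/2\}$ and $c_hK\le\varepsilon/2$, then*
$$
W_{k+m}\le(1-c_hK_I/2)W_k+K_I(\varepsilon-\chi I)X_k.\tag{12}
$$

*Proof.* By (10) and the fact that clipping is nonexpansive,
$$
|\hat e_j|\le C\big(\sqrt{X(\theta_j,v_k)}+|z_k|+|\xi_j|\big),\qquad
|v_j-v_k|\le K_I\sum_{l=k}^{j-1}|\hat e_l|,\qquad
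|\lambda_j-v_k|\le K\sum_{l=k}^{j}|\hat e_l|.
$$
Together with (11), induction on $j$ gives $\hat e_j^2\le CY$. Hence $(\lambda_j-v_k)^2$ and $(v_j-v_k)^2$ are at most $CK^2Y$. Since $(1+\frac\varepsilon{8m})^m\le1+\varepsilon/4$, iterating (11) yields
$$
X(\theta_j,v_k)\le(1+\varepsilon/4-\chi I)X_k+CK^2Y\qquad(k<j\le k+m).
$$
This proves (a). By (10) and Young's inequality, for the same $j$,
$$
X_j\le(1+\varepsilon/8)X(\theta_j,v_k)+C(v_j-v_k)^2\le(1+\varepsilon/2-\chi I)X_k+CK^2Y.\tag{13}
$$
This proves (b).

For (c), monotonicity of $h$ gives $z_j(h(v_j)-\mathcal H_{\rm tar})\le-c_hz_j^2$. With (10),
$$
2z_je_j\le-2c_hz_j^2+2C_0|z_j|\sqrt{X_j}\le-c_hz_j^2+CX_j.
$$
Since $\lambda^*\in[0,\Lambda]$, we have $|z_{j+1}|\le|z_j+K_{I,j}\hat e_j|$. Thus
$$
z_{j+1}^2\le z_j^2-c_hK_{I,j}z_j^2+CK_IX_j+CK_I^2Y+2K_{I,j}z_j\xi_j.
$$
Sum over the window, keep the negative term only for $j=k$, and use (13).

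For (d), parts (b) and (c) give
$$
W_{k+m}\le K_I\Big(1+\frac{5\varepsilon}8-\chi I\Big)X_k+\beta(1-c_hK_I)z_k^2+K_I(C_1+1)K\,(X_k+z_k^2).
$$
By the first condition on $K$, this is at most $K_I(1+3\varepsilon/4-\chi I)X_k+\beta(1-c_hK_I/2)z_k^2$. By the second, $1+3\varepsilon/4\le1-c_hK_I/2+\varepsilon$. ∎

**From Local to Global Convergence.**

**Lemma A.4.** *Let $(Z_j)$ be nonnegative, bounded by a constant, and adapted to $(\mathcal G_j)$. Suppose there are $w>0$, $\nu\in(0,1)$, $q_0\in(0,1]$ and an integer $T\ge1$ such that, for all $j$:*

1. *$\mathbb E[Z_{j+1}|\mathcal G_j]\le(1-\nu)Z_j$ on the event $\{Z_j\le w\}$;*
2. *$\mathbb P(Z_{j+T}\le w/2\mid\mathcal G_j)\ge q_0$.*

*Then $\mathbb EZ_j$ decays geometrically, and $Z_j=O((1-\nu)^j)$ almost surely.*

*Proof.* The process $U_j=\min(Z_j,w)$ is a supermartingale. On $\{Z_j\le w\}$ this follows from condition 1, and elsewhere from $U_{j+1}\le w=U_j$.

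Consequently $\mathbb E[U_{j+T}|\mathcal G_j]\le(1-\nu)U_j$ on $\{Z_j\le w\}$. On the complement, condition 2 gives $\mathbb E[U_{j+T}|\mathcal G_j]\le(1-q_0/2)U_j$. So $\mathbb EU_j$ decays geometrically. Since $Z_j$ is bounded, it is at most a constant multiple of $U_j$. Thus $\mathbb EZ_j$ decays geometrically too, and $Z_j\to0$ almost surely.

For each $j_0$, the process
$$
(1-\nu)^{-j}Z_j\prod_{l=j_0}^{j-1}\mathbb 1\{Z_l\le w\},\qquad j\ge j_0,
$$
is a nonnegative supermartingale, and so is almost surely bounded. Almost surely, all the indicators equal one for some $j_0$. ∎

**Completion of the Proof.** Put $\underline\pi^*=\min_{x,y}\pi^*(y|x)$, and choose
$$
\varepsilon=\chi\,\psi(\underline\pi^*/2),\qquad\omega=64Lm/\varepsilon.
$$
Facts (F2) and (F3) give (10). Lemma A.2 with $v=v_k$ gives (11), where $I$ indicates exposure of an $\mathcal F_k$-measurable triple. Choose $K_0\le1$ satisfying the conditions of Lemma A.3(d). None of these choices involves $\theta_0$ or $v_0$.

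We apply Lemma A.4 to $Z_j=W_{jm}$, with $\nu=c_hK_I/2$. By Lemma A.1, $W_k$ is bounded by a constant $\bar W$ that depends on $\theta_0$.

*Condition 1.* By (F1) and (F3), there is $w>0$, depending on $K_I$, such that $W_k\le w$ implies $\underline\pi_k\ge\underline\pi^*/2$. On that event, Assumption 1 gives $\mathbb E[\chi I|\mathcal F_k]\ge\varepsilon$. Now take expectations in (12).

*Condition 2.* Since $\varepsilon\le\chi$, every window with $I=1$ multiplies $W$ by at most $1-\nu$, wherever it starts. Choose $T$ with $(1-\nu)^T\bar W\le w/2$. By Lemma A.1, the next $T$ windows all have $I=1$ with conditional probability at least $\psi(e^{-B_0})^T$.

Hence, along multiples of $m$, $W_k=O(e^{-c_hK_Ik/(2m)})$ almost surely, and $\mathbb EW_k$ decays geometrically. For $j$ in the window starting at $k$, Lemma A.3(a) and (F3) give
$$
\|\theta_j-\theta^*\|^2\le C(X_k+z_k^2)\le CW_k/K_I.
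$$
Fact (F2) transfers both bounds to the entropy and the reward. ∎

### A.3 Proof of Corollary 4.3

The reward $\tilde r$ lies in $[0,1]$ and has $\mathcal H_c=0$, so Theorem 4.2 applies to every target in $(0,\log V)$. By (1), any $\pi$ with $\mathcal H(\pi)\ge\mathcal H_{\rm tar}$ satisfies
$$
J(\tilde\pi)+\zeta\,\mathbb E_{\tilde\pi}g\ge J(\pi)+\zeta\,\mathbb E_\pi g.
$$
Since $0\le g\le1$, we get $J(\tilde\pi)\ge J(\pi)-\zeta$. ∎

### A.4 Proof of Theorem 4.4

Here $v_k=v_0$ and $|\lambda_k-v_0|\le K_P|e_k|$. Apply Lemma A.2 with $\omega=64Lm/\chi$. A window with $I=1$ satisfies
$$
X_{k+m}\le(1-\chi/2)X_k+CK_P^2\max_{k\le j<k+m}e_j^2.
$$
By Lemma A.1, $X_k\le\bar X$ for a constant $\bar X$, and each window has $I=1$ with conditional probability at least $\psi(e^{-B_0})$. So almost surely, for every $T$, there are infinitely many runs of $T$ consecutive such windows.

On the event $\{e_k\to0\}$, this gives $\liminf X_k\le(1-\chi/2)^T\bar X$ for every $T$. Thus $\liminf X_k=0$. By (10), $h(v_0)$ is then a limit point of $\mathcal H(\theta_k)$. Hence $h(v_0)=\mathcal H_{\rm tar}$, which contradicts $v_0\ne\lambda^*$. ∎

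### A.5 Proof of Theorem 4.5

In this proof, constants may depend on $\theta_0$, $K_P$ and $K_I$. Write $g_k=K_I(k+1)^{-\gamma}$ and $z_k=v_k-\lambda_k^*$.

**Drift Inequalities.** The values $\lambda_k^*$ lie in a compact subset of $(0,\Lambda]$, so one constant $c_h>0$ works for all of them. In particular, $|\lambda^*_{k+m}-\lambda_k^*|^2\le Cg_k^3$.

Take $\varepsilon=\chi\psi(e^{-B_0})$ and $\omega=64Lm/\varepsilon$. By Lemma A.1, every window has $\mathbb E[\chi I|\mathcal F_k]\ge\varepsilon$. For large $k$ divisible by $m$, apply Lemma A.3 with the target frozen at $\mathcal H^k_{\rm tar}$. The later steps of the window have zero gains, so we may set their $\xi_j$ to zero. Since $X_k$ and $z_k$ are bounded, $\mathbb E[Y|\mathcal F_k]\le C$. Parts (b) and (c) give
$$
\mathbb E[X_{k+m}|\mathcal F_k]\le(1-\varepsilon/2)X_k+Cg_k^2,
$$
$$
\mathbb E[(v_{k+m}-\lambda_k^*)^2|\mathcal F_k]\le(1-c_hg_k)z_k^2+Cg_kX_k+Cg_k^2.
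$$
The lemma holds pathwise, so $\xi_k$ need not be independent of the batch.

Young's inequality gives $z_{k+m}^2\le(1+c_hg_k/4)(v_{k+m}-\lambda_k^*)^2+Cg_k^2$. For $S_k=X_k+z_k^2$ and all large $k$ divisible by $m$, we conclude that
$$
\mathbb E[S_{k+m}|\mathcal F_k]\le(1-c_hg_k/2)S_k+Cg_k^2.\tag{14}
$$

**Almost Sure Convergence.** We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E[S_{j+1}|\mathcal G_j]\le S_j-A_j+B_j$ with $\sum B_j<\infty$, then almost surely $S_j$ converges and $\sum A_j<\infty$. Along multiples of $m$, $\sum g_k^2<\infty$ and $\sum g_k=\infty$. Hence (14) gives $S_k\to0$ almost surely.

**Mean-Square Rate.** Suppose $\mathbb ES_k\le C'g_k$, where $C'\ge4C/c_h$ and $C$ is the constant in (14). Then $\mathbb ES_{k+m}\le C'g_k(1-c_hg_k/4)$. For large $k$ this is at most $C'g_{k+m}$, because $g_{k+m}/g_k=1-O(1/k)$ and $1/k=o(g_k)$. Taking $C'$ large enough to start the induction gives $\mathbb ES_k=O(g_k)$.

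For $j$ in the window starting at $k$, Lemma A.3(a), (F2) and (F3) give
$$
e_j^2+\|\theta_j-\theta^{\lambda_j^*}\|^2\le CS_k+Cg_k^2(1+Y).
$$
The last term has expectation $O(g_k^2)$, which is summable, so it tends to zero almost surely. Both conclusions follow. ∎

### A.6 Proof of Theorem 4.6

Here $c$ and $C$ do not depend on $M$ or $\eta$. Let $\Gamma=\sup\|\nabla\ell_\theta(x,y)\|$, and assume $\eta\le\min(1,\Gamma^{-2})$. We will choose $M_0\ge\max_{v\in[0,\Lambda]}\|\theta^v\|$. It suffices to verify the two conditions of Lemma A.4.

**Local Contraction.** Let $X(\theta,v)=\|\theta-\theta^v\|^2$, which satisfies (10). At step $j$, put $\delta=\theta_j-\theta^v$ and $X=\|\delta\|^2$. By Taylor's theorem and (F1),
$$
u_i=\text{const}(x^i)-f_i+d_i,\qquad f_i=\langle\delta,\nabla\ell_{\theta_j}(x^i,y^i)\rangle,\qquad d_i^2\le2(\lambda_j-v)^2+CX^2.
$$
Define $|f|^2=\frac1n\sum_i\rho_i(f_i-\bar f(x^i))^2$, where $\bar f(x)$ is the weighted mean for prompt $x$. Let $(\cdot,\cdot)$ be the associated bilinear form.

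The increment $\Delta$ before projection satisfies $\langle\delta,\Delta\rangle=\eta(f,d-f)$ and $\|\Delta\|^2\le\eta^2\Gamma^2|d-f|^2\le\eta|d-f|^2$. Projection does not increase the distance to $\theta^v$. As in (9),
$$
X(\theta_{j+1},v)\le X-\eta|f|^2+\eta|d|^2.
$$
By (6), there is a triple whose exposure gives $|f|^2\ge cX$. Let $I$ indicate its exposure, and put $\chi=\min(c\eta,1/2)$. Then
$$
X(\theta_{j+1},v)\le(1+CX-\chi I)X+2(\lambda_j-v)^2.
$$
Take $\varepsilon=\chi\psi(\underline\pi^*/2)$. Inequality (11) holds at step $j$ as long as $CX(\theta_j,v_k)\le\varepsilon/(8m)$.

Define $W$ and $K_0$ by Lemma A.3(d). For $w$ small enough, $W_k\le w$ implies $\underline\pi_k\ge\underline\pi^*/2$. By Lemma A.3(a) and induction on $j$, it also implies that (11) holds throughout the window. Taking expectations in (12) gives condition 1.

**Pure Windows.** Call a window *pure* for $(x,y,y')$ if all its batches are as described in Assumption 2. On the ball $\|\theta\|\le M$, all response probabilities are at least some $\underline\pi_M>0$. So for any $\mathcal F_k$-measurable triple, the next window is pure with conditional probability at least $\psi(\underline\pi_M)^m$.

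In a pure window, only the first step moves $\theta$. Let $R$ and $R'$ be the total weights of the two responses. The increment before projection is
$$
\eta\bar\rho\,\big(u(y)-u(y')\big)\,G,\qquad G=\nabla\ell_\theta(x,y)-\nabla\ell_\theta(x,y'),\qquad\bar\rho=\frac{RR'}{n(R+R')}\in\Big[\frac\kappa{2n},\frac14\Big].\tag{15}
$$
We show that a bounded number of suitably chosen pure windows brings $W$ below $w/2$.

**Reaching a Fixed Ball.** The softmax formula gives
$$
\langle\theta,\nabla\ell_\theta(x,y)\rangle=\ell_\theta(x,y)+\sum_{t=1}^L\operatorname{Ent}\big(\pi_\theta(\cdot|x,y_{<t})\big),
$$
where $\operatorname{Ent}$ is Shannon entropy. The sum lies in $[0,L\log V]$. Therefore $u(y)-u(y')=d-\langle\theta,G\rangle$, with $|d|\le B:=\Lambda+L\log V$. Since $\eta\bar\rho\|G\|^2\le1$, the new parameter $\theta^+$ satisfies
$$
\|\theta^+\|^2\le\|\theta\|^2-\eta\bar\rho\big(\langle\theta,G\rangle^2-B^2\big).
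$$
By (F3) with $\theta'=0$, there is $M_1$, independent of $M$ and $\eta$, such that $\|\theta\|>M_1$ implies $\langle\theta,G\rangle\ge B+1$ for some triple. A pure window for that triple lowers $\|\theta\|^2$ by at least $\eta\kappa/(2n)$. So $\|\theta\|\le M_1$ after at most $\lceil2nM^2/(\eta\kappa)\rceil$ such windows.

**Reaching the Target.** Order the responses, and index triples $\iota=(x,y,y')$ with $y<y'$. Define
$$
\mathcal R_\iota(\theta,v)=(vr-\ell_\theta)(x,y)-(vr-\ell_\theta)(x,y'),\qquad\Phi(\theta,v)=\sum_\iota\mathcal R_\iota(\theta,v)^2.
$$
By (F1) and (F3), $cX\le\Phi\le CX$. The vector $\mathcal R$ is affine in $v$, so $\Phi$ also satisfies (10).

The vector $\mathcal R$ lies in the space $\mathcal U$ of within-prompt pairwise differences. Both $\mathcal U$ and $\Theta$ have dimension $V^L-1$ per prompt. By (6), the linear map $\delta\mapsto(\langle\delta,G_\iota\rangle)_\iota$ from $\Theta$ to $\mathcal U$ has all singular values at least $c$. The dimensions agree, so the same holds for its adjoint.

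Since $\nabla\Phi=-2\sum_\iota\mathcal R_\iota G_\iota$, it follows that $\|\nabla\Phi\|^2\ge c\Phi$. Hence some triple $\iota$ satisfies
$$
\langle\nabla\Phi,\mathcal R_\iota G_\iota\rangle\le-c\Phi.\tag{16}
$$

Let $\Phi_1\ge1$ bound $\Phi$ on $\{\|\theta\|\le M_1\}\times[0,\Lambda]$. Choose $M_0$ such that $\Phi(\theta,v)\le\Phi_1$ implies $\|\theta\|\le M_0-1$ for every $v\in[0,\Lambda]$. In particular, $\|\theta^v\|\le M_0$.

Suppose $\Phi_k:=\Phi(\theta_k,v_k)\le\Phi_1$, and the next window is pure for the triple in (16). In (15), $u(y)-u(y')$ differs from $\mathcal R_\iota$ by at most $|\lambda_k-v_k|\le\Lambda$. For $\eta\le\eta_0$ with $\eta_0$ small, the increment has norm at most $1$, so the projection is inactive. The Hessian of $\Phi$ is bounded on the ball of radius $M_0$. After decreasing $\eta_0$, Taylor's theorem and Young's inequality give
$$
\begin{aligned}
\Phi(\theta_{k+1},v_k)&\le\Phi_k-c\eta\Phi_k+C\eta\sqrt{\Phi_k}\,|\lambda_k-v_k|+C\eta^2\big(\Phi_k+(\lambda_k-v_k)^2\big)\\
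&\le(1-\chi')\Phi_k+C(\lambda_k-v_k)^2,
\end{aligned}
$$
where $\chi'\in(0,1/2]$ is proportional to $\eta$.

The remaining steps of the window leave $\theta$ fixed. So Lemma A.3 applies to $\Phi$, with $I=1$ and with $\chi'$ in place of both $\chi$ and $\varepsilon$. Call its constants $C_1'$ and $\beta'$. Decrease $K_0$ so that part (d) applies and
$$
C_1'K_0^2(\Phi_1+\Lambda^2)\le\chi'\Phi_1/2.
$$
Part (b) then gives $\Phi_{k+m}\le\Phi_1$, so the argument can be repeated. By part (d), each repetition multiplies $K_I\Phi_k+\beta'z_k^2$ by at most $1-c_hK_I/2$.

Since $X\le C\Phi$, there is a deterministic $T$, depending on $M$, $\eta$ and the gains, such that $T$ pure windows chosen in this way end with $W\le w/2$. This proves condition 2 with $q_0=\psi(\underline\pi_M)^{mT}$.

The cap makes $W$ bounded, so Lemma A.4 applies. Each step of (5) satisfies $\|\theta_{j+1}-\theta_j\|\le C(\|\theta_j-\theta^*\|+|z_j|)$, because the centered $u_i$ are Lipschitz in $(\theta_j,\lambda_j)$ and vanish at $(\theta^*,\lambda^*)$. The same bound holds for $|z_{j+1}-z_j|$. Hence $\|\theta_j-\theta^*\|^2\le C(X_k+z_k^2)$ throughout every window, and (F2) completes the proof. ∎
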